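# The Minimax Regret of Imitation Learning with a Noisy Cost-to-Go Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems, a learner can obtain unbiased estimates of an expert's cost-to-go at the states it visits. Sun et al. (2017) showed that such an oracle gives regret $O(HQ_{\max}\sqrt{SN\ln A})$ over $N$ episodes with $S$ states, $A$ actions and horizon $H$. They proved a matching lower bound for $H=1$. We improve the upper bound and match it at every horizon. After an explicit burn-in, the minimax regret is
$$\Theta\Big(HQ_{\max}\sqrt{SN\ln(1+A/H)}\Big),$$
with no hidden logarithms. For every $N$ we determine it up to logarithmic factors. The algorithm combines the oracle's answers with the learner's own costs and transitions, and in general neither source alone attains this rate. We also settle the exponent in the binary-tree example that separates imitation from reinforcement learning. With a noisy oracle, regret $O(\ln^2(S)\sqrt N)$ is achievable and the exponent $2$ cannot be lowered. This corrects the exponent $3/2$ stated by Sun et al.

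## 1 Introduction

Imitation learning (IL) uses an expert during training to avoid some of the exploration that reinforcement learning (RL) requires. One useful kind of expert feedback is a *cost-to-go oracle*, which estimates the cost of taking an action and following the expert afterwards. AggreVaTe (Ross & Bagnell, 2014) and its differentiable version AggreVaTeD (Sun et al., 2017) pass these estimates to a no-regret online learner.

Sun et al. (2017) asked how much such an oracle is worth when the expert is optimal. For general tabular problems, their Theorem 5.4 gives regret $O(HQ_{\max}\sqrt{SN\ln A})$, and their Theorem 5.5 matches it when $H=1$. They also studied a binary tree on which RL suffers regret $\Omega(\sqrt{SN})$, while IL depends only polylogarithmically on $S$.

Most later IL theory concerns experts that supply actions. These may be clean (Rajaraman et al., 2020; Foster et al., 2024; Viano et al., 2026) or noisy (Sekhari et al., 2023; Sriraman et al., 2026). Golowich & Moitra (2022) study a fixed prediction of the optimal value function. Wu et al. (2015) and Kocák et al. (2016) study noisy side observations in one-step problems. To our knowledge, the minimax regret with a noisy cost-to-go oracle has remained open for $H>1$.

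Meanwhile, the RL side of the comparison has improved, starting with Azar et al. (2017). In units where the total cost of every trajectory is at most one, Zhang et al. (2023) obtain regret $O(\sqrt{HSAN\ln^5(HSAN)})$ for all $N$. For known costs of at most $1/H$ per step, Zamir et al. (2026) obtain $O(\sqrt{HSAN}+H^2S^2A\ln^2N)$. Thus RL has the better known dependence on $H$, and AggreVaTeD has the better dependence on $A$.

Our main result (Theorems 4.3 and 4.4) is that the correct rate replaces $\ln A$ by $\ln(1+A/H)$. For a fixed number of actions, this improves the bound of Sun et al. by a factor of order $\sqrt H$. For $A\approx H\ln H$, their bound and the best possible RL regret both have order $HQ_{\max}\sqrt{SN\ln H}$, while the minimax regret has order $HQ_{\max}\sqrt{SN\ln\ln H}$. Part of the proof is a new bound for RL without an oracle, $O(\sqrt{HSAN}+HSA\ln^2(HSAN))$, which has both a logarithm-free leading term and a near-optimal second term. We also determine the exponent of the depth for the binary tree (Theorems 4.1 and 4.2). For large $N$, the results on general problems can be summarized as follows:

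> In the worst case, a noisy cost-to-go oracle improves on reinforcement learning by more than a constant factor exactly when the number of actions is much larger than the horizon.

## 2 Preliminaries

We consider a Markov decision process (MDP) with horizon $H$, $S$ states per step, $A\ge2$ actions and initial distribution $\rho_0$. Costs and transitions are unknown and may depend on the step. We include the step in the state, writing $x=(t,s)$, and call $z=(x,a)$ a *pair*. Playing $z$ produces a cost $c$ with mean $\bar c_z$ and a next state $x'$. The expected total cost of a policy is $\mu(\pi)$.

As in Section 5 of Sun et al. (2017), the expert $\pi^*$ is optimal. We take it to be deterministic, with value functions $Q^*$ and $V^*$. We write $z^*=(x,\pi^*(x))$ and $\Delta(z)=Q^*(z)-V^*(x)$.

In episode $n$ the learner chooses a policy $\pi_n$, runs it once, and observes the states, actions and costs. At each visited state $x$ it also receives an oracle vector with mean $Q^*(x,\cdot)$. This vector is drawn afresh from a fixed distribution attached to $x$, and its coordinates may be dependent.

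Individual costs and oracle answers lie in $[0,Q_{\max}]$. Hence $Q^*\le Q_{\max}$, although a poor policy may have total cost of order $HQ_{\max}$. The regret is
$$R_N=\sum_{n=1}^N\big(\mu(\pi_n)-\mu(\pi^*)\big).$$
The minimax regret $\mathcal R_N$ is the smallest worst-case value of $\mathbb E R_N$ achievable by a learner that knows $S,A,H,N$ and $Q_{\max}$. In algorithms and proofs we rescale so that $Q_{\max}=1$. We put
$$D=HSA,\qquad L=\ln(2DN),\qquad \nu=N/S.$$

For a function $f$ on states, let $T_zf$ and $\sigma_z^2(f)$ be the mean and variance of $c+f(x')$ at $z$. Let $P_zf$ and $v_z(f)$ be the mean and variance of $f(x')$. Then $\sigma_z^2(f)\le2\bar c_z+2v_z(f)$. Functions vanish at step $H+1$ unless stated otherwise.

## 3 Combining the Oracle with Experience

Along a good trajectory, the variances $\sigma_z^2(V^*)$ sum to $O(1)$. A typical observed transition therefore has variance $O(1/H)$, while an oracle answer may have constant variance. This suggests that the learner's own experience can handle about $H$ actions per state, so that the oracle only needs to narrow $A$ candidates down to $H$. Our algorithm scores a pair by the oracle until the pair has been played $M$ times, and by the empirical model afterwards. The division into new and known pairs follows R-MAX (Brafman & Tennenholtz, 2002).

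### 3.1 The Model Index

Fix a sufficiently small absolute constant $\gamma>0$. The parameters are $\lambda\in(0,\gamma]$, $\epsilon\ge0$ and an integer $M\ge1$.

Split the samples from each pair, in order of arrival, into disjoint batches of sizes $M,2M,4M,\dots$. A pair is *new* until its first batch is complete, and *known* afterwards. Let $\hat T_{z,m}$, $\hat P_{z,m}$ and $\hat\sigma^2_{z,m}$ be the empirical versions of $T_z$, $P_z$ and $\sigma_z^2$ on the batch of size $m$, with the variance normalized by $m$.

For integers $j\ge0$, put $\eta_j=4^j\lambda$ and $p_j=2^{-j}/\lambda$. Call $j$ *admissible* if $\eta_j\le\gamma$. The model index is
$$I_{z,m}(f)=\max_{j\text{ admissible}}\Big\{\hat T_{z,m}f-\eta_j\hat\sigma_{z,m}^2(f)-\frac{p_j}{m}\Big\}-\frac{L}{\gamma^2m}-\epsilon. \tag{1}$$
This index is monotone in $f$, a property exploited by Zhang et al. (2021). Like MOSS (Audibert & Bubeck, 2009) and the variance-adaptive bonus of Zamir et al. (2026), it permits small failures of optimism.

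### 3.2 The Algorithm

**Algorithm 1.** In each episode $n$, perform steps 1 and 2 backwards from step $H$, then perform step 3.

1. If $z$ is new, let $Q_n(z)$ be its *initial index*, defined below. Otherwise let $Q_n(z)=I_{z,m}(V_n)$, where $m$ is the size of its latest completed batch.
2. Choose $\pi_n(x)\in\arg\min_aQ_n(x,a)$. Let $V_n(x)$ be $\min_aQ_n(x,a)$ clipped to $[0,3]$.
3. Run $\pi_n$ and store the observations.

We use two tunings.

**Tuning I** ignores the oracle. It sets $M=1$, $\epsilon=0$ and $\lambda=\gamma\min\{1,\sqrt{D/N}\}$. All initial indices are $0$.

**Tuning II** sets
$$\epsilon=\nu^{-1/2},\quad \lambda=\gamma\min\{1,H\epsilon\},\quad \kappa=2\ln\Big(2+\frac AH+AL\epsilon\Big),\quad M=\Big\lceil\frac{\kappa}{\gamma\lambda\epsilon}+\frac L\epsilon\Big\rceil.$$
At an unvisited state the initial indices are $0$. At any other state, let the *level* $k$ be the largest power of two that exceeds neither $\nu$ nor the number of earlier visits. Let $\hat Q_k(z)$ be the average of the first $k$ oracle answers for $z$. The initial index is
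$$\hat Q_k(z)-b_k,\qquad b_k=\sqrt{\frac{\kappa+\ln(\nu/k)}{k}}.$$

## 4 The Size of the Gap between IL and RL

We first treat the binary tree and then general MDPs.

### 4.1 The Exponential Gap on Trees

Consider a complete binary tree with $K$ decisions from root to leaf, so that it has $S=2^{K+1}-1$ nodes. Transitions are deterministic. Only leaves have costs, and these are random in $[0,1]$. At each visited internal node, the oracle estimates $V^*$ at both children.

**Theorem 4.1.** *On the binary tree, with unbiased oracle answers in $[0,1]$, there is a learner with*
$$\mathbb ER_N\le8K^2\sqrt N.$$

The learner fixes one decision at a time. While it collects data at a node, it needs a good path below that node, which it finds by a coarser recursive search. The next theorem shows that the cost of these repeated searches is unavoidable.

**Theorem 4.2.** *Let $K\ge2$, $\ell\ge1$ and $N\ge K^{2\ell+2}$ be integers such that $d=K/(104\,\ell\log_2N)\ge1$. For every learner there are Bernoulli leaf costs, with independent Bernoulli oracle answers, for which*
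$$\mathbb ER_N\ge\tfrac18\,d^{\,2-2^{1-\ell}}\sqrt N.$$

Take $N=K^{2\ell+2}$ with $\ell$ a large constant and let $K$ grow. This excludes every bound $O(K^{\alpha}\sqrt N)$ with $\alpha<2$.

In particular, Theorem 5.3 of Sun et al. (2017) cannot hold as stated. At $N=K^8$ and failure probability $1/N$, it would give expected regret $O(K^{3/2}\sqrt N)$, whereas $\ell=3$ gives $\Omega((K/\ln K)^{7/4}\sqrt N)$. Its proof identifies the base policy leading to the best leaf with the expert, but the two need not agree away from the optimal path. Theorem 4.1 restores the exponential separation from RL. The proofs are in Appendices B and C.

### 4.2 The Polynomial Gap and Minimax Optimality

For general MDPs, define
$$\Phi(w)=HQ_{\max}\min\Bigg\{N,\ \sqrt{SN\ln\Big(1+\min\Big\{A,\ \frac AH+\frac{wSA^2}{N}\Big\}\Big)}\Bigg\}.$$

**Theorem 4.3.** *For all $S,H,N\ge1$ and $A\ge2$,*
$$\mathcal R_N=O\big(\Phi(L^4)\big).$$
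*Moreover, Algorithm 1 has the following guarantees.*

*(a) With Tuning I, $\mathbb ER_N=O\big(Q_{\max}(\sqrt{HSAN}+HSAL^2)\big)$.*

*(b) With Tuning II and $N\ge SL^4$, $\mathbb ER_N=O\big(HQ_{\max}\sqrt{SN\kappa}\big)$.*

Up to a constant, $\Phi(L^4)$ never exceeds the bound of Sun et al. We complement it with lower bounds for each combination of feedback.

**Theorem 4.4.** *The following hold for all $S,H,N\ge1$ and $A\ge2$.*

*(a) $\mathcal R_N=\Omega(\Phi(1))$.*

*(b) If incurred costs are hidden from the learner, the minimax regret is $\Omega\big(HQ_{\max}\min\{N,\sqrt{SN\ln A}\}\big)$.*

*(c) If the oracle is removed, the minimax regret is $\Omega\big(Q_{\max}\min\{HN,\sqrt{HSAN}+HSA\}\big)$.*

AggreVaTeD does not use the costs it incurs. Part (b) shows that any improvement on its bound must use them.

Since $\Phi(L^4)\le L^2\Phi(1)$, the two theorems determine $\mathcal R_N$ within a factor $O(L^2)$ for every $N$. When $N\ge SH\min\{A,H\}L^4$, we have $L^4SA^2/N\le\max\{A/H,(A/H)^2\}$, and this factor disappears.

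**Corollary 4.5.** *If $N\ge SH\min\{A,H\}L^4$, then*
$$\mathcal R_N=\Theta\Big(HQ_{\max}\sqrt{SN\ln(1+A/H)}\Big).$$
*If $N\ge HSAL^4$, the ratio of the minimax regret without the oracle to $\mathcal R_N$ is*
$$\Theta\Bigg(\sqrt{\frac{A/H}{\ln(1+A/H)}}\Bigg).$$

All implied constants are absolute. The two theorems are proved in Appendices D and E.

## 5 Conclusion

We determined the minimax regret of tabular imitation learning with a noisy cost-to-go oracle at every horizon, and the exponent of the depth in the binary-tree problem. The guarantees are in expectation and assume an optimal expert. Below the burn-in of Corollary 4.5, our bounds may differ by a factor of up to $O(L^2)$. Removing that factor remains open.

# Appendix: Proofs

## A Lemmas

We generate all observations in advance. Each pair has an i.i.d. list of samples $(c,x')$, and each state has an i.i.d. list of oracle vectors. The lists are independent, and each visit reads the next entry. Let $\mathcal F_t$ be the $\sigma$-field generated by the lists at steps $t,\dots,H$.

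The following three lemmas are standard. The first is a form of Bernstein's inequality.

**Lemma A.1.** *Let $Y_1,\dots,Y_m\in[0,4]$ be i.i.d. with mean $\bar y$ and variance $\sigma^2$. For $|a|\le2$ and $|b|\le1$, put*
$$\zeta=\zeta(a,b)=\frac1m\sum_i\Big[a(Y_i-\bar y)+b\big((Y_i-\bar y)^2-\sigma^2\big)\Big].$$
*Let $c_0=1/144$ and $0<\eta\le1$. Then*
$$\mathbb E\exp\big(2c_0\eta m(\zeta-\eta\sigma^2/2)\big)\le1. \tag{2}$$
*For $y\ge\eta\sigma^2$,*
$$\mathbb P(\zeta>y)\le e^{-c_0\eta my},\qquad \mathbb E(\zeta-y)_+\le\frac{e^{-c_0\eta my}}{c_0\eta m}. \tag{3}$$
*If $\eta\le1/4$, the empirical mean $\hat y$ and variance $\hat\sigma^2$ satisfy*
$$\hat y-\bar y-\eta\hat\sigma^2\le\big(\zeta(2,-\eta)-\eta\sigma^2\big)_+. \tag{4}$$

*Proof.* Each summand is centered, is at most $24$ in absolute value, and has variance at most $36\sigma^2$. Since $e^u\le1+u+u^2$ for $u\le1$, we have $\mathbb Ee^{\theta m\zeta}\le e^{36\theta^2m\sigma^2}$ for $\theta=\eta/72$. This is (2). Markov's inequality and integration give (3).

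For (4), let $d=\hat y-\bar y$. If $d\le0$, the left side is nonpositive. Otherwise it equals $d+\eta d^2-\frac\eta m\sum_i(Y_i-\bar y)^2$, and $\eta d^2\le d$. ∎

**Lemma A.2.** *Along a trajectory of any policy started at $x$, and for any $f$,*
$$\mathbb E\sum_t\bar c_{z_t}-f(x)=\mathbb E\sum_t\big(T_{z_t}f-f(x_t)\big), \tag{5}$$
$$\mathbb E\sum_tv_{z_t}(f)\le2\,\mathbb E\sum_tf(x_t)\big(f(x_t)-P_{z_t}f\big). \tag{6}$$

*Proof.* Identity (5) telescopes. The left side of (6) equals $\mathbb E\sum_t[f(x_{t+1})^2-(P_{z_t}f)^2]$, which is at most $\mathbb E\sum_t[f(x_t)^2-(P_{z_t}f)^2]$. Now use $a^2-b^2\le2a(a-b)$. ∎

With $f=V^*$, (5) is the performance difference lemma (Kakade & Langford, 2002). It says that $\mathbb ER_N$ is the expected sum of the gaps $\Delta$ over all plays.

**Lemma A.3.** *Suppose an event $E$ depends only on independent Bernoulli variables with means $r_i$ under $\mathbb P$ and $q_i\in(0,1)$ under $\mathbb P_0$. Then*
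$$\mathbb P(E)^2\le\mathbb P_0(E)\exp\Big(\sum_i\frac{(r_i-q_i)^2}{q_i(1-q_i)}\Big).$$

*Proof.* Under $\mathbb P_0$, the likelihood ratio has second moment $\prod_i\big(1+\frac{(r_i-q_i)^2}{q_i(1-q_i)}\big)$. Apply Cauchy–Schwarz. ∎

## B Proof of Theorem 4.1

For a node $u$ and a real $k>0$, define $\mathrm{Search}(u,k)$ as follows. If $k<1$, return any leaf below $u$ without playing. Otherwise start at $v=u$, and repeat these steps until $v$ is a leaf, which is then returned.

1. Obtain a leaf from $\mathrm{Search}(v,k/(4K^2))$.
2. Play that leaf for $\lceil k\rceil$ episodes.
3. Move $v$ to the child with the smaller average oracle answer in these episodes.

A move increases $V^*(v)$ by at most the error in the estimated difference between the two children. This error has expectation at most $k^{-1/2}$. So at every stage, including the last,
$$\mathbb E[V^*(v)-V^*(u)]\le K/\sqrt k. \tag{7}$$
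For the returned leaf, (7) also holds trivially when $k<1$.

The duration of each stage is deterministic. By induction, the whole call lasts at most $K(k/K+2k)\le4Kk$ episodes.

Let $r(k)$ be the largest expected regret of a call, measured against $V^*(u)$. We add the regret of the recursive calls, the regret of step 2 against $V^*(v)$, and the excess (7). For $k\ge1$ this gives
$$r(k)\le K\,r\Big(\frac k{4K^2}\Big)+K\cdot2k\cdot\frac{2K^2}{\sqrt k}+4Kk\cdot\frac K{\sqrt k}\le K\,r\Big(\frac k{4K^2}\Big)+8K^3\sqrt k.$$
Since $r(k)=0$ for $k<1$, induction gives $r(k)\le16K^3\sqrt k$.

Call Search at the root with $k=N/(16K^2)$, which takes at most $N$ episodes, and play its output afterwards. The expected regret is at most $16K^3\sqrt k+NK/\sqrt k=8K^2\sqrt N$. ∎

## C Proof of Theorem 4.2

**The instance.** Let $b=\lceil12\log_2N\rceil$ and $h=\lfloor K/(2\ell b)\rfloor$. Then $h/2\ge d\ge1$ and $(\ell h+1)b\le K$.

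Cut the top of the tree into $\ell h+1$ layers of depth $b$. Each layer consists of *blocks*, which are subtrees with $2^b$ exits. The lowest layer is group $0$. Above it, in ascending order, are groups $1,\dots,\ell$, each with $h$ layers.

Put $a_i=2-2^{2-i}$, so that $a_1=0$ and $a_{i+1}=1+a_i/2$. Define
$$T_{\ell+1}=N,\qquad T_{i+1}=(h/2)^{a_i}T_i\quad(1\le i\le\ell),\qquad T_0=T_1,\qquad \delta_i=\frac1{4\sqrt{T_i}}.$$
Then $K^2\le T_i\le N$, so $\delta_i\le1/(4K)$.

Each block independently receives a uniformly random *good* exit. Leaving a block of group $i$ by any other exit carries penalty $\delta_i$. The mean cost of a leaf is $1/4$ plus the penalties on its path, and so lies in $[1/4,1/2]$. The expected regret is the expected total penalty.

At any node, $V^*$ equals $1/4$ plus the penalties that are already unavoidable. Hence a block's good exit affects $V^*$ only strictly below the block's root. We condition on the learner's internal randomness.

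**Good exits are not found early.** Call a block of group $i$ *lucky* if one of its first $\lceil T_i\rceil$ visits uses the good exit. Fix a block. Condition on all other good exits and on the history up to the first entry into this block. Its good exit $\theta$ is still uniform.

Let $\mathbb P_\theta$ be the law given $\theta$. Let $\mathbb P_0$ be the reference law in which values strictly below the block's root are computed as if every exit carried the penalty, and all other values are unchanged. Let $E_\theta$ be the event that exit $\theta$ is used within the first $\lceil T_i\rceil$ visits. Then $\sum_\theta\mathbb P_0(E_\theta)\le N$.

Until exit $\theta$ is used, the observations differ between the two laws only at the $b$ nodes on the path to $\theta$. Thus $E_\theta$ depends on at most $bT_i$ variables whose means differ. Each contributes at most $16\delta_i^2/3=1/(3T_i)$ to the sum in Lemma A.3. By that lemma, Jensen's inequality and $e^{1/3}\le\sqrt2$,
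$$2^{-b}\sum_\theta\mathbb P_\theta(E_\theta)\le\sqrt{N2^{-b}e^{b/3}}\le N^{1/2}2^{-b/4}\le N^{-5/2}.$$
At most $NK\le N^2$ blocks are entered, so the expected number of lucky blocks is at most $N^{-1/2}\le1/2$. With probability at least $1/2$, no block is lucky. The rest of the argument is deterministic on this event.

**Counting penalties.** Put
$$\beta_i=\tfrac14(h/2)^{a_i}\sqrt{T_i},\qquad f_i(n)=\beta_i\min\{n/T_i,1\},\qquad g_i(n)=\min\{\delta_in,\beta_i\}.$$
These functions are subadditive. Since $\beta_i/\delta_i=T_{i+1}$ and $\beta_{i+1}=h\beta_i/2$, we have $\frac h2g_i=f_{i+1}$.

We claim that a block in the top layer of group $i-1$, if visited $n$ times, produces total penalty at least $f_i(n)$ in and below itself. For $i=1$, the block produces at least $\delta_0\min\{n,T_0\}=f_1(n)$, because it is not lucky.

Assume the claim for $i$. We show that a block $j$ layers above the top layer of group $i-1$, where $0\le j\le h$, produces at least $f_i(n)+\frac j2g_i(n)$. The case $j=0$ is the assumption.

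For $j\ge1$, suppose that $w$ visits use bad exits and $r=n-w$ use the good one. By induction on $j$ and subadditivity, the penalty is at least
$$\delta_iw+f_i(w)+f_i(r)+\tfrac{j-1}2g_i(n).$$
If $w\ge n/2$, then $\delta_iw\ge g_i(n)/2$ and $f_i(w)+f_i(r)\ge f_i(n)$. Otherwise $r>w\ge T_i$, because the block is not lucky. In that case $f_i(w)+f_i(r)=2\beta_i\ge f_i(n)+g_i(n)$. Both cases give the required bound, and $j=h$ proves the claim for $i+1$.

The root block is visited $N=T_{\ell+1}$ times, so the total penalty is at least $\beta_{\ell+1}$. Averaged over instances, the expected regret is therefore at least $\beta_{\ell+1}/2\ge\frac18d^{\,2-2^{1-\ell}}\sqrt N$. ∎

## D Proof of Theorem 4.3

Throughout, $m$ ranges over batch sizes at most $N$, and $k$ ranges over powers of two at most $\nu$. There are at most $2L$ of each. The letter $C$ denotes absolute constants that do not depend on $\gamma$. We fix $\gamma\le c_0/8$ small enough for one further requirement in Section D.3. Constants in $O(\cdot)$ may depend on $\gamma$.

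### D.1 An Envelope for the Value Estimates

For data $Y_i\in[0,4]$, the derivative of $\hat y-\eta\hat\sigma^2$ in $Y_i$ is $(1-2\eta(Y_i-\hat y))/m$. This is nonnegative when $\eta\le1/8$. So $I_{z,m}$ is monotone on functions with values in $[0,3]$.

Let $o(x)\le1$ be the largest initial index of $z^*$ over all levels, including the index $0$ of an unvisited state. Define, backwards in the step,
$$G(x)=\min\Big\{3,\ \max\big\{V^*(x),\ o(x),\ \max_mI_{z^*,m}(G)\big\}\Big\}.$$
Monotonicity and backward induction give $V_n\le G$ for every $n$. The values of $G$ at step $t$ are $\mathcal F_t$-measurable. Unlike $V_n$, they do not depend on the order in which the learner reads the lists. Put
$$g=G-V^*\ge0,\qquad \bar g=\max_x\mathbb Eg(x).$$

**Lemma D.1.** *With probability at least $1-1/(HN)$, we have $V_n(x)\ge\min_aQ_n(x,a)$ for all $n$ and $x$.*

*Proof.* Let $\psi(v)=1+2v-v^2/4$ and $F=\psi(V^*)$, including at step $H+1$. Then $1\le F<3$, and $\psi'\in[3/2,2]$ on $[0,1]$. For $z=z^*$ we have $V^*(x)=\bar c_z+P_zV^*$. Therefore
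$$T_zF=\bar c_z+\psi(P_zV^*)-\tfrac14v_z(V^*)\le F(x)-\tfrac12\bar c_z-\tfrac14v_z(V^*).$$
Also $\sigma_z^2(F)\le2\bar c_z+8v_z(V^*)$, so $T_zF+\gamma\sigma_z^2(F)\le F(x)$.

By (1) and (3) with $\eta=\gamma$, the event $I_{z^*,m}(F)>F(x)$ has probability at most $e^{-c_0L/\gamma}\le e^{-2L}$. There are at most $HSN$ such events, so with probability at least $1-1/(HN)$ none occurs.

In that case, backward induction gives $Q_n(z^*)\le F(x)<3$, using monotonicity and the fact that initial indices are at most $1$. So clipping from above never takes effect. ∎

### D.2 A Regret Decomposition

Write $\langle\cdot\rangle$ for the expected sum of a quantity over all $HN$ steps played. At a step of episode $n$ with pair $z=(x,a)$, let $e=T_zV_n-V_n(x)$. Note that $e\le4$. Define
$$\mathcal U=\langle e_+\mathbf 1\{z\text{ is new}\}\rangle,$$
$$\alpha_{z,m}=\min_{j\text{ admissible}}\Big\{(T_z-\hat T_{z,m})V^*+2\eta_j\hat\sigma_{z,m}^2(V^*)+\frac{p_j}m\Big\},$$
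$$B_z=\sum_mm\,\mathbb E\big(\alpha_{z,m}-4\lambda\sigma_z^2(V^*)-2\epsilon\big)_+.$$

An *update* is the completion of a batch or an increase in a state's level, where unvisited states have level $0$. The number of updates is at most $J$, where $J=\lfloor2DL\rfloor$ in Tuning I and $J=\lfloor HN/M+2HSL\rfloor$ in Tuning II.

**Lemma D.2.** *For both tunings,*
$$\mathbb ER_N=O\Big(1+N\bar g+\lambda N+HN\epsilon+\mathcal U+\sum_zB_z+JL\Big).$$

*Proof.* Let $R=\mathbb ER_N=\langle\Delta\rangle$ and $\mathcal E=\langle e_+\rangle+N\bar g$. By (5) and $V_n\le G$, we have $\langle e\rangle\ge R-N\bar g$. Since $R\ge0$, it follows that $R\le\mathcal E$ and $\langle|e|\rangle\le2\mathcal E$.

*Step 1: variances.* We have $0\le V^*\le1$ and $V^*(x)-P_zV^*\le\bar c_z$. So (6) gives
$$\langle\sigma_z^2(V^*)\rangle\le6\langle\bar c_z\rangle\le6(N+\mathcal E). \tag{8}$$
Let $W_n=V_n-V^*\in[-1,3]$. At a played pair, $W_n(x)-P_zW_n=\Delta(z)-e$. So (6) also gives
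$$\langle v_z(W_n)\rangle\le6\langle\Delta+|e|\rangle\le18\mathcal E. \tag{9}$$

*Step 2: errors at known pairs.* Define
$$\beta_{z,m}(W)=(P_z-\hat P_{z,m})W+2\gamma\hat P_{z,m}(W-P_zW)^2-3\gamma v_z(W).$$
We have $\hat\sigma_{z,m}^2(V_n)\le2\hat\sigma_{z,m}^2(V^*)+2\hat P_{z,m}(W_n-P_zW_n)^2$. On the event of Lemma D.1, a known pair using the batch of size $m$ therefore satisfies
$$e\le\alpha_{z,m}+\beta_{z,m}(W_n)+3\gamma v_z(W_n)+\frac L{\gamma^2m}+\epsilon. \tag{10}$$

A batch of size $m$ is used for at most $2m$ plays of its pair. Hence the terms $L/(\gamma^2m)$ sum to $O(JL)$. For the same reason, summing over known pairs gives
$$\langle(\alpha_{z,m})_+\rangle\le4\lambda\langle\sigma_z^2(V^*)\rangle+2HN\epsilon+2\sum_zB_z. \tag{11}$$

*Step 3: dependence between $W_n$ and the batches.* We adapt the profile-counting idea of Zhang et al. (2023). A *profile* $\omega$ lists the number of completed batches of each pair and the level of each state. For a fixed profile, the backward recursion of Algorithm 1 defines a function $W^\omega$. Its values at step $t$ are $\mathcal F_t$-measurable.

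A *record* is a sequence of at most $J$ updates, together with a label on each update that completes a batch. The label is either blank or a prefix of the sequence, and a prefix determines a profile. There are at most $((2D+1)(J+2))^J=e^{O(JL)}$ records. For a fixed record $r$, put
$$\Gamma_r=\sum m\,\beta_{z,m}(W^\omega),$$
where the sum is over batches with nonblank labels, and $\omega$ is the profile given by the label.

Conditionally on $\mathcal F_{t+1}$, the terms at later steps are fixed. The terms at step $t$ involve fixed functions and distinct batches, so they are independent. For fixed $W$, we have $\beta_{z,m}(W)=\zeta(-1,2\gamma)-\gamma v_z(W)$ with $Y=W(x')+1$.

Applying (2) at steps $1,2,\dots,H$ in turn gives $\mathbb Ee^{2c_0\gamma\Gamma_r}\le1$. By Jensen's inequality, $\mathbb E\max_r\Gamma_r=O(JL)$.

Now take the realized sequence of updates. Label each batch with the realized profile that maximizes its $\beta$, or leave it blank if that maximum is negative. This is one of the records, so
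$$\langle(\beta_{z,m}(W_n))_+\rangle\le2\,\mathbb E\max_r\Gamma_r=O(JL). \tag{12}$$

*Step 4: summation.* The failure event of Lemma D.1 contributes at most $4$ to $\langle e_+\rangle$. Combining (8)–(12),
$$\mathcal E\le4+N\bar g+\mathcal U+24\lambda(N+\mathcal E)+54\gamma\mathcal E+3HN\epsilon+2\sum_zB_z+O(JL).$$
Since $24\lambda+54\gamma\le78\gamma\le1/2$, the lemma follows. ∎

### D.3 Tuning I

Each pair is played at most once while new, so $\mathcal U\le4D$. It remains to bound $\bar g$ and $B_z$.

**The envelope.** For $x$ at step $t$, let
$$u_x=\max_m\big(I_{z^*,m}(G)-T_{z^*}G\big)_+.$$
Condition on $\mathcal F_{t+1}$ and write $\sigma^2=\sigma_{z^*}^2(G)$. By (4),
$$u_x\le\sum_{j,m}(\zeta_{j,m}-y_{j,m})_+,\qquad y_{j,m}=\eta_j\sigma^2+\frac{p_j+L/\gamma^2}m,$$
where $\zeta_{j,m}=\zeta(2,-\eta_j)$ is computed from $c+G(x')$ on the batch of size $m$. We bound the terms in two cases, writing $y=y_{j,m}$.

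If $y\ge\sigma^2$, then (3) with $\eta=1$ bounds the term's expectation by $Ce^{-2L}/m$. There are at most $2L$ admissible $j$, so these terms total at most $Ce^{-L}$.

If $y<\sigma^2$, then (3) with $\eta=y/\sigma^2$ gives the bound
$$\frac{C\sigma^2}{my}\,e^{-c_0my^2/\sigma^2}.$$
Put $w=\eta_j\sigma^2m/p_j$. Then $my\ge p_j$ and $my^2/\sigma^2\ge2^j(w+1/w)$. Using $e^{-c_0s}\le C/s^2$, the bound is at most $C\lambda\sigma^22^{-j}\min\{w,1/w\}^2$. For fixed $j$, the value $w$ doubles with $m$. So these terms total at most $C\lambda\sigma^2$.

We have shown that
$$\mathbb E[u_x\mid\mathcal F_{t+1}]\le C\lambda\sigma_{z^*}^2(G)+Ce^{-L}. \tag{13}$$

As in Zamir et al. (2026), we weight these errors by occupancies. Given the lists, let $U(x)$ and $\Sigma(x)$ be the expected sums of $u$ and of $\sigma_{z^*}^2(G)$ along an independent expert trajectory from $x$.

Since $G\ge V^*$ and $o=0$, we have $G(x)\le T_{z^*}G+u_x$. Then (5) gives $g\le U$, and (6) gives $\Sigma\le2+12(1+U)$. The expert's occupancies are deterministic, so (13) yields
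$$\mathbb EU(x)\le C\lambda\big(14+12\,\mathbb EU(x)\big)+CHe^{-L}.$$
We require $12C\gamma\le1/2$ for this constant $C$. Since $He^{-L}\le1/N$, we obtain $N\bar g=O(\lambda N+1)$.

**The terms $B_z$.** Now write $\sigma^2=\sigma_z^2(V^*)$ and $w=\lambda^2\sigma^2m$. In either tuning, the choice $j=0$ gives
$$\alpha_{z,m}\le\zeta(-1,2\lambda)+2\lambda\sigma^2+\frac1{\lambda m}. \tag{14}$$
If $w\ge1$, then $1/(\lambda m)\le\lambda\sigma^2$. By (3), the batch contributes at most $e^{-c_0w}/(c_0\lambda)$ to $B_z$. These batches total $O(1/\lambda)$.

If $w<1$, choose the largest admissible $j$ with $8^jw\le1$. Then $4^jw\le w^{1/3}$. By maximality, $2^{-j}\le2w^{1/3}+2\sqrt{\lambda/\gamma}$. Hence
$$m\,\mathbb E(\alpha_{z,m})_+\le\frac{\sqrt w+2\cdot4^jw+2^{-j}}\lambda\le\frac{5w^{1/3}}\lambda+\frac2{\sqrt{\gamma\lambda}}.$$
Summing over $m$ gives $B_z=O(1/\lambda+L/\sqrt\lambda)=O(1/\lambda+L^2)$.

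Lemma D.2 now gives
$$\mathbb ER_N=O(\lambda N+D/\lambda+DL^2)=O(\sqrt{DN}+DL^2).$$
This proves part (a).

### D.4 Tuning II

Assume $\nu\ge L^4$. Note that $HN\epsilon=HS\sqrt\nu=H\sqrt{SN}$. We have $D=HNA\epsilon^2$ and $M=O\big(\kappa/(H\epsilon^2)+\kappa L/\epsilon\big)$. Hence
$$DMe^{-\kappa}=O(HN\kappa e^{-\kappa/2})=O(HN). \tag{15}$$
Also $\lambda N\le HN\epsilon$ and $JL\le HN\epsilon+2HSL^2\le3HN\epsilon$.

**Oracle errors.** Let $\xi_z=\max_k\big(|\hat Q_k(z)-Q^*(z)|-b_k\big)_+$. For $y\ge0$, Hoeffding's inequality gives
$$\mathbb P(\xi_z>y)\le2e^{-2\kappa}\sum_k(k/\nu)^2e^{-2(k/\nu)(y/\epsilon)^2}\le Ce^{-\kappa}(1+y/\epsilon)^{-3}.$$
The second step uses $r^{3/2}e^{-2rs^2}\le C(1+s)^{-3}$ for $0<r\le1$ and $s\ge0$, together with $\sum_k\sqrt{k/\nu}\le C$. Integrating,
$$\mathbb E(\xi_z-y)_+\le C\epsilon e^{-\kappa}(1+y/\epsilon)^{-2}. \tag{16}$$

**The envelope.** We show that the term $-\epsilon$ in (1) prevents failures of optimism from accumulating over the horizon. For $x$ at step $t$, let
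$$Z_x=\max_m\big(\zeta_m-\lambda\sigma_{z^*}^2(G)\big)_+,$$
where $\zeta_m=\zeta(2,-\lambda)$ is computed from $c+G(x')$ on the batch of $z^*$ of size $m$. If there is no batch size $m\le N$, put $Z_x=0$. Since every $\eta_j\ge\lambda$, (4) gives $I_{z^*,m}(G)\le T_{z^*}G+Z_x-\epsilon$. Hence
$$g(x)\le\max\{\xi_{z^*},\ P_{z^*}g+Z_x-\epsilon\}. \tag{17}$$

Put $\theta=c_0\lambda M/2$, so that $\theta\epsilon\ge4\kappa$. By (3),
$$\mathbb P(Z_x>y\mid\mathcal F_{t+1})\le\min\Big\{1,\sum_{i\ge0}e^{-2^{i+1}\theta y}\Big\}\le2e^{-2\theta y}.$$
Thus $\mathbb E[e^{\theta Z_x}\mid\mathcal F_{t+1}]\le3$. Since $e^\kappa\ge4$,
$$\mathbb E[e^{\theta(Z_x-\epsilon/2)}\mid\mathcal F_{t+1}]\le3e^{-2\kappa}\le e^{-\kappa}. \tag{18}$$

Take an expert trajectory from $x$, independent of the lists. Write $\xi_i$ and $Z_i$ for the variables at its $i$-th state, starting from $i=0$, with $\xi_i=0$ at termination. Iterating (17) and using Jensen's inequality,
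$$\mathbb Eg(x)\le\mathbb E\max_i\Big\{\xi_i+\sum_{l<i}(Z_l-\epsilon)\Big\}\le\sum_{i\ge0}\mathbb E\Big(\xi_i-\frac{i\epsilon}2\Big)_++\sum_{i\ge1}\mathbb E\Big(\sum_{l<i}\Big(Z_l-\frac\epsilon2\Big)\Big)_+.$$
The first sum is $O(\epsilon e^{-\kappa})$ by (16). For the second, fix the trajectory, use $s_+\le e^{\theta s}/\theta$, and apply (18) at successive steps. Its $i$-th term is at most $e^{-\kappa i}/\theta\le\epsilon e^{-\kappa i}$. Therefore
$$\bar g=O(\epsilon e^{-\kappa}). \tag{19}$$

**New pairs.** First visits to states contribute at most $4HS$ to $\mathcal U$. At any other play of a new pair, $V_n(x)\ge\hat Q_k(z)-b_k$, because this index is at most $1$. So
$$e\le T_zG-\hat Q_k(z)+b_k\le P_zg+\xi_z+2b_k.$$
Each pair is played at most $M$ times while new. By (15), (16) and (19), the first two terms contribute $O(DM\epsilon e^{-\kappa})=O(HN\epsilon)$.

At each state, a level $k$ below the highest possible level is used at most $k$ times. At the highest level, $k>\nu/2$ and $b_k\le2\sqrt\kappa\,\epsilon$. So the terms $b_k$ sum to at most
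$$HS\sum_k\sqrt{k(\kappa+\ln(\nu/k))}+2\sqrt\kappa\,HN\epsilon=O(\sqrt\kappa\,HN\epsilon).$$
Thus $\mathcal U=O(\sqrt\kappa\,HN\epsilon)$.

**The terms $B_z$.** We have $1/(\lambda m)\le\epsilon$ for all $m\ge M$. By (14) and (3),
$$B_z\le\sum_m\frac{e^{-c_0\lambda m\epsilon}}{c_0\lambda}=O(e^{-\kappa}/\lambda)=O(M\epsilon e^{-\kappa}).$$
By (15), $\sum_zB_z=O(HN\epsilon)$. Lemma D.2 now gives $\mathbb ER_N=O(H\sqrt{SN\kappa})$, which is part (b).

### D.5 Combining the Bounds

Every learner has $R_N\le HN$. Put $\rho=A/H+A^2L^4/\nu$. There are three cases.

If $\rho\le1$, part (a) gives regret $O(H\sqrt{SN\rho})=O(H\sqrt{SN\ln(1+\rho)})$.

If $1<\rho<A$, then $\nu\ge L^4$. Also $\kappa\le2\ln(2+\rho+\sqrt\rho)\le4\ln(1+\rho)$. So part (b) gives the same bound.

If $\rho\ge A$, the required bound has the order of Theorem 5.4 of Sun et al. (2017). We include a short proof. At each state, play the action with the smallest average oracle answer. After $k\ge1$ answers, the expected gap of this action is at most
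$$\mathbb E\max_a\big(Q^*(x,a)-\hat Q_k(x,a)\big)\le\sqrt{\ln A/(2k)}.$$
The number $N_x$ of visits to $x$ depends only on the initial states and the lists at earlier steps. It is therefore independent of the answers at $x$, and
$$\mathbb ER_N\le\sum_x\mathbb E\big(1+\sqrt{2N_x\ln A}\big)\le HS+H\sqrt{2SN\ln A}.$$
This suffices when $N\ge S$. When $N<S$, the bound $HN$ suffices. ∎

## E Proof of Theorem 4.4

**The instance.** At every step, the state is uniform and independent of all earlier states and actions. Each state $x$ has an independent, uniformly random good action $\theta_x$.

Put $q_t=1/(4H)$ for $t<H$, and $q_H=1/4$. At step $t$, the cost is Bernoulli with mean $q_t$ for the good action and $q_t+\delta$ for the others, where $\delta\le1/4$. Oracle answers are independent Bernoulli variables with means $Q^*$.

At step $t$ we have $V^*(x)=\sum_{i\ge t}q_i$, which does not depend on the good actions. All values $Q^*$ lie in $[1/4,3/4]$. The expected regret is $\delta$ times the expected number of bad plays.

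If $N<S$, each state is visited with probability at least $N/(2S)$, and its first play is bad with probability at least $1/2$. Taking $\delta=1/4$ gives regret at least $HN/16$, which proves all three parts in this case.

Now suppose $N\ge S$, and let $T=\lfloor N/S\rfloor$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So each state is visited at least $T$ times with probability at least $1/2$.

**One state.** Fix $x$. Condition on a state sequence that visits $x$ at least $T$ times, on the good actions elsewhere, and on the learner's randomness. Let $\mathbb P_a$ be the law when $\theta_x=a$. Let $\mathbb P_0$ be the reference law in which every action at $x$ produces the costs and oracle answers of a bad action, with everything else unchanged.

For an integer $d\ge2$, let $E_a$ be the event that $a$ is played more than $T/d$ times in the first $T$ visits to $x$. Then $\sum_a\mathbb P_0(E_a)\le d-1$.

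Among the variables whose laws differ under $\mathbb P_a$ and $\mathbb P_0$, the event $E_a$ depends only on the first $T$ oracle answers and the first $\lfloor T/d\rfloor$ costs of $(x,a)$. Lemma A.3 and Jensen's inequality give
$$\Big(\frac1A\sum_a\mathbb P_a(E_a)\Big)^2\le\frac{d-1}A\exp\Big(6T\delta^2+\frac{2T}d\min\{4H\delta^2,\delta\}\Big). \tag{20}$$
The first term in the exponent comes from the oracle and the second from the costs.

In each part we choose $\delta$ and $d$ so that the right side is at most $0.96^2$. Then, with probability at least $0.04$, at least half of these $T$ plays are bad. Summing over states, the average regret over instances is at least
$$HST\delta/100. \tag{21}$$
Put $c_1=1/100$, and recall that $T\ge N/(2S)$.

**Part (a).** Let $r=\min\{A,A/H+SA^2/N\}$ and $u=\ln(1+r)$. Choose
$$\delta=c_1\min\{1,\sqrt{u/T}\},\qquad d=\max\Big\{2,\Big\lceil\frac A{2\sqrt{1+r}}\Big\rceil\Big\}.$$
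Since $r\le A$ and $A\ge2$, we have $(d-1)/A\le\frac{\sqrt3}2e^{-u/2}$. The oracle term in (20) is at most $6c_1^2u$. The cost term is at most
$$\frac{4\sqrt{1+r}}A\min\big\{4Hc_1^2u,\ c_1\sqrt{Tu}\big\}.$$

Because $r\le A/H+A^2/T$, either $H/A\le2/r$ or $\sqrt T/A\le\sqrt{2/r}$. In the first case, the inequality $u\le r/\sqrt{1+r}$ bounds the cost term by $32c_1^2$. In the second, the inequality $u\le r$ bounds it by $4\sqrt2\,c_1\sqrt{1+u}$.

In both cases the exponent is at most $0.06+0.07u$. The right side of (20) is then at most $\frac{\sqrt3}2e^{0.06}<0.96^2$, and (21) is $\Omega(\Phi(1))$.

**Part (b).** The cost term is absent. Take $d=2$, $u=\ln(1+A)$ and $\delta=c_1\min\{1,\sqrt{u/T}\}$. The right side of (20) is at most $\sqrt{1+A}/A\le\sqrt3/2<0.96^2$, and (21) gives the claim.

**Part (c).** The oracle term is absent. Take
$$r=A/H+SA^2/N,\qquad \delta=c_1\min\{1,\sqrt{r/T}\},\qquad d=\max\{2,\lceil A/2\rceil\}.$$
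Then $(d-1)/A\le1/2$. By the same two cases as in part (a), the cost term is at most
$$\frac4A\min\big\{4Hc_1^2r,\ c_1\sqrt{Tr}\big\}\le0.06.$$
So (21) applies and gives $\Omega(H\min\{N,\sqrt{SNr}\})=\Omega(\min\{HN,\sqrt{HSAN}+HSA\})$. ∎
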